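# Pure Privacy Amplification by Iteration with Infinitely Divisible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many private learning algorithms alternate between adding independent noise and applying a contractive update, such as a gradient step on a smooth convex loss. If only the final state is released, the noise from all steps helps to hide the starting point. This is known as *privacy amplification by iteration*.

The existing theory covers Rényi and approximate differential privacy. Under pure differential privacy, Gaussian noise gives no guarantee and Laplace noise gives no amplification. We show that pure amplification by iteration is possible, and determine its rate. For every dimension $d$, every $\varepsilon$ and every number of steps, we give i.i.d. noise that is $\varepsilon$-differentially private under arbitrary interleaved contractions. Its total variance is within an absolute constant of that of the best noise added all at once. If the number of steps $k$ is not known in advance, noise of variance $\sigma^2$ per coordinate achieves privacy loss $O(\sqrt{(d+\log\log k)/k}/\sigma)$ per unit of distance. Both terms are necessary, and we find the sharp constant for the iterated logarithm.

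## 1. Introduction

A *contraction* is a map $\psi:\mathbb R^d\to\mathbb R^d$ that is 1-Lipschitz in the Euclidean norm $|\cdot|$. Given contractions $\psi_1,\psi_2,\dots$ and i.i.d. copies $Z_1,Z_2,\dots$ of a noise vector $Z$, consider the iteration

$$X_0=x,\qquad X_t=\psi_t(X_{t-1})+Z_t. \tag{1}$$

Feldman, Mironov, Talwar and Thakurta (2018) showed that with Gaussian noise, $X_k$ hides $x$ at least as well as $x+Z_1+\dots+Z_k$ does, in Rényi divergence of every finite order. Their theorem underlies linear-time private convex optimization (Feldman, Koren and Talwar, 2020). It is also the basis of the proof that the privacy loss of noisy gradient descent stops growing on bounded domains (Altschuler and Talwar, 2022).

We study the case this theory leaves open: order infinity, that is, *pure* differential privacy. Let $\varepsilon_k(\Delta)$ be the least $\varepsilon$ such that

$$\Pr\nolimits_x[X_k\in E]\le e^{\varepsilon}\Pr\nolimits_y[X_k\in E]$$

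for all sequences of contractions, all Borel sets $E$, and all starting points with $|x-y|\le\Delta$. Let $M_k=\sup_{\Delta>0}\varepsilon_k(\Delta)/\Delta$ be the privacy loss per unit of distance. Is there noise of bounded variance for which these quantities decrease like $1/\sqrt k$?

The usual candidates fail. Gaussian noise has $\varepsilon_k=\infty$. One-dimensional Laplace noise has $\varepsilon_k=\varepsilon_1$, since a sum of Laplace variables has the same exponential tail rate as a single one. The proof technique of Feldman et al. does not help for any choice of noise. It divides the distance $\Delta$ among the steps and adds up their costs, and $\varepsilon_1(\cdot)$ is subadditive.

If all $\psi_t$ are the identity, the question concerns distributed noise generation, where the standard answer is to split Laplace noise into i.i.d. shares (Goryczka and Xiong, 2017). This also fails: with soft thresholding between the shares, the privacy loss is unbounded (Lemma 8).

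We answer the question positively, with matching lower bounds. Our starting point is the *Arete distribution* of Pagh and Stausholm (2022), designed for secure aggregation with large $\varepsilon$. Their idea is that a difference of Gamma variables with a small shape parameter supplies wide exponential tails at very little cost in variance. A narrow second summand then removes its singularity at zero.

### The Gauss–Arete Distribution

**Definition 1 (informal).** The *Gauss–Arete* distribution with parameters $\alpha,\theta,\lambda$ is the law of $Z=G+Y+J$ for independent
$$G\sim N(0,I_d),\qquad Y\sim \mathrm{Lap}_d(\lambda),\qquad J\sim\Gamma\text{-}\Gamma_d(\alpha,\theta).$$

The last two distributions are defined in Section 3. For $d=1$, the variable $J$ is a difference of two independent $\Gamma(\alpha,\theta)$ variables, and $Y+J$ is exactly Arete noise.

Each summand has its own role. The variable $Y$ gives a weak guarantee after one step. The variable $J$ is usually negligible, but over $1/\alpha$ steps it has a constant chance of making a jump of scale $\theta$. Such a jump would hide the starting point, and the weak guarantee of the later steps prevents an observer from ruling it out. The Gaussian summands turn this coarse protection into a bound proportional to $|x-y|$. The new bound is better than the one we began with, so the argument can be repeated.

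### Main Results

Throughout, $c,C>0$ denote absolute constants. In Section 4 we show:

**Lemma 2 (Main lemma).** For $d,T\ge1$, let $Z$ be Gauss–Arete with $\alpha=1/T$, $\theta=\sqrt{T/d}$ and $\lambda=1/\sqrt d$. Then:

- $M_1\le\sqrt d$, and $M_k\le C\sqrt{(d+\ln(T/k))/k}$ for $1\le k\le T$.
- $Z$ has mean zero and covariance at most $5I_d$.

This leads to the optimal variance for all parameters. Define

$$V(d,\varepsilon)=\begin{cases}d^2/\varepsilon^2,&\varepsilon\le d,\\ e^{-2\varepsilon/(d+2)},&\varepsilon>d.\end{cases}$$

**Theorem 3 (Known number of steps).** For all $d,T\ge1$ and $\varepsilon,\Delta>0$ there is infinitely divisible, mean-zero noise $Z$ with
$$\varepsilon_T(\Delta)\le\varepsilon\qquad\text{and}\qquad T\,\mathrm E|Z|^2\le C\Delta^2V(d,\varepsilon).$$
Conversely, if adding a single random vector $S$ is $\varepsilon$-differentially private for Euclidean sensitivity $\Delta$, then $\mathrm E|S|^2\ge c\Delta^2V(d,\varepsilon)$.

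One distribution can also serve every $k$ at once, at the price of an iterated logarithm.

**Theorem 4 (Unknown number of steps).** Let $d\ge1$ and $\sigma>0$, and consider mean-zero noise with covariance at most $\sigma^2I_d$.

(a) There is such noise, infinitely divisible, with $M_k\le\frac C\sigma\sqrt{\frac{d+\ln\ln(k+2)}k}$ for all $k\ge1$.

(b) For each $\gamma>0$ there is such noise, infinitely divisible, with $\limsup_k \frac{\sigma M_k}{\sqrt{2\ln\ln k/k}}\le1+\gamma$.

(c) For all such noise and all $\Delta>0$, we have $\varepsilon_k(\Delta)\ge\min\{d,\frac{c\Delta}{\sigma}\sqrt{d/k}\}$ for every $k$, and
$$\limsup_k \frac{\sigma\,\varepsilon_k(\Delta)}{\Delta\sqrt{2\ln\ln k/k}}\ge1.$$

Appendix A gives two applications. Noisy stochastic gradient descent with i.i.d. noise attains the optimal excess risk for smooth convex losses under pure privacy, without logarithmic factors. Also, on bounded domains the pure privacy loss of noisy gradient descent stops growing.

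**Discussion of the Constants.** We have not optimized $C$. If the steps may share one secret random number, the constant can be made essentially optimal in high dimension.

**Theorem 5 (Shared scale).** Let $M>0$, and draw $S\sim\Gamma(d/2+1,\,2/M^2)$, which has mean $s_0=(d+2)/M^2$. For every $T$ there are variances $a_1(S),\dots,a_T(S)$ that sum to $S$, each between $s_0/T$ and $(S/s_0)^2s_0/T$, with the following property. Iteration (1) with conditionally independent $Z_t\sim N(0,a_t(S)I_d)$ satisfies $\varepsilon_T(\Delta)\le M\Delta$ for all $\Delta$.

The total second moment is $d(d+2)/M^2$. A single noise vector with the same guarantee needs $d(d+1)/M^2$ (Koufogiannis, Han and Pappas, 2015). Since $S/s_0$ has variance $2/(d+2)$, the noise is spread almost evenly over the steps when $d$ is large.

## 2. Related Works

Balle, Barthe, Gaboardi and Geumlek (2019) extend the work of Feldman et al. by coupling arguments. They treat the iterated Laplace mechanism, where the gain disappears at order infinity. They also obtain amplification from uniform mixing conditions, which noise addition on $\mathbb R^d$ does not satisfy. Asoodeh, Diaz and Calmon (2020) use contraction coefficients to obtain $(\varepsilon,\delta)$ guarantees on bounded domains. We know of no earlier finite-variance noise for which $\varepsilon_k(\Delta)$ was shown to tend to zero.

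The closest alternative route to a pure guarantee is the purification of Lin, Wang, Ma and Wang (2025). It post-processes an $(\varepsilon,\delta)$-private output for exponentially small $\delta$, and can be applied after a Gaussian iteration. It needs a bounded output range and a separate final randomization, and it loses logarithmic factors. Our bounds hold for the iterates themselves, on all of $\mathbb R^d$.

Without contractions and for $d=1$, the Staircase mechanism has the optimal variance $\Theta(\Delta^2e^{-2\varepsilon/3})$ for large $\varepsilon$ (Geng and Viswanath, 2016). Pagh and Stausholm (2022) obtained $O(\Delta^2e^{-\varepsilon/4})$ with infinitely divisible noise, and Harrison and Manurangsi (2025) reached the optimal order. Theorem 3 attains this order with contractions between the shares. Its converse is a standard volume argument in the style of Hardt and Talwar (2010), included for completeness.

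Zou (2026) proves pure privacy for query release by combining a rare Laplace perturbation of the input with a lower bound on the curvature of the log-likelihood. Rare perturbations play a similar role here. However, a contraction such as $x\mapsto-|x|$ destroys curvature bounds, and our perturbations occur at random times, so we need a different argument.

Lemma 11 is related to the gradient estimate of Hamilton (1993) and the Harnack inequality of Wang (1997). The inequality behind Theorem 5 is an analogue, for iteration (1), of the parabolic Harnack inequality of Li and Yau (1986).

## 3. The Gauss–Arete Distribution

Appendix B states the published results that we use.

The distribution $\mathrm{Lap}_d(b)$ has density proportional to $e^{-|z|/b}$. Its characteristic function is $(1+b^2|\xi|^2)^{-(d+1)/2}$. It is therefore a Gaussian with Gamma distributed variance, and is infinitely divisible. If $Y\sim\mathrm{Lap}_d(b)$ then $|Y|\sim\Gamma(d,b)$, so

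$$\mathrm{Cov}(Y)=(d+1)b^2I_d,\qquad \mathrm E\,e^{-M|Y|}=(1+Mb)^{-d}\quad(M\ge0). \tag{2}$$

**Definition 6 (The $\Gamma$-$\Gamma_d$ distribution).** Let $(b_i)$ be a Poisson process on $(0,\theta]$ with intensity $2\alpha\,db/b$, and let $Y_i\sim\mathrm{Lap}_d(1)$ be independent. Then $\Gamma\text{-}\Gamma_d(\alpha,\theta)$ is the law of $\sum_i b_iY_i$. We call $b_iY_i$ a *jump of scale* $b_i$.

The series converges absolutely, since $\mathrm E\sum_ib_i=2\alpha\theta$. This completes Definition 1.

**Lemma 7.** The distribution $\Gamma\text{-}\Gamma_d(\alpha,\theta)$ is infinitely divisible, with mean zero and covariance $(d+1)\alpha\theta^2I_d$. For $d=1$ it is the law of a difference of two independent $\Gamma(\alpha,\theta)$ variables.

*Proof.* By superposition of Poisson processes, it is the sum of $n$ independent copies of $\Gamma\text{-}\Gamma_d(\alpha/n,\theta)$. The mean is zero by symmetry. The covariance follows from (2) and $\mathrm E\sum_i b_i^2=\alpha\theta^2$. For $d=1$, the logarithm of the characteristic function is
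$$2\alpha\int_0^\theta\Big(\frac1{1+b^2\xi^2}-1\Big)\frac{db}b=-\alpha\ln(1+\theta^2\xi^2),$$
as it is for the difference of Gamma variables. ∎

### 3.1 Singular Noise Shares

In secure aggregation only the *sum* of the shares needs a bounded density. The next lemma shows why we smooth every share.

**Lemma 8.** Let $d=1$. Suppose $Z$ has a symmetric density $f$ that is nonincreasing on $(0,\infty)$, with $f(0+)=\infty$. Then $\varepsilon_k(\Delta)=\infty$ for all $k\ge1$ and $\Delta>0$.

*Proof.* Fix $K>0$. We choose contractions and radii $r_t$ such that
$$\Pr\nolimits_0[|X_t|\le r_t]>K\Pr\nolimits_\Delta[|X_t|\le r_t].$$
This holds for $t=0$ with $r_0=0$. Given $r_t$, let $\psi_{t+1}(x)=\mathrm{sign}(x)\max\{|x|-r_t,0\}$.

The ratio $\Pr[|y+Z|\le r]/\Pr[|Z|\le r]$ is at most 1, and tends to $\mathbf 1\{y=0\}$ as $r\to0$. By dominated convergence, from either starting point,
$$\frac{\Pr[|X_{t+1}|\le r]}{\Pr[|Z|\le r]}\longrightarrow\Pr[\psi_{t+1}(X_t)=0]=\Pr[|X_t|\le r_t].$$
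Hence a sufficiently small $r_{t+1}>0$ preserves the strict inequality. Since $K$ was arbitrary, the lemma follows. ∎

The lemma applies to the usual Laplace shares $\Gamma\text{-}\Gamma_1(1/T,b)$ for every $T\ge2$.

### 3.2 Properties of the Privacy Loss

Call $u:\mathbb R^d\to[0,\infty)$ *$M$-stable* if $u(x)\le e^{M|x-y|}u(y)$ for all $x,y$. Thus $M_k$ is the least $M$ for which all functions $x\mapsto\Pr_x[X_k\in E]$ are $M$-stable. Stability is preserved by averaging, and by replacing $u$ with $u\circ\psi$ for a contraction $\psi$.

**Lemma 9.** $M_k$ is nonincreasing in $k$, and does not increase if independent noise is added to $Z$. Multiplying $Z$ by $\tau>0$ divides $M_k$ by $\tau$. If $Z$ has an independent $\mathrm{Lap}_d(\lambda)$ summand, then $M_1\le1/\lambda$.

*Proof.* If $u$ is $M$-stable, so is $x\mapsto\mathrm E\,u(\psi(x)+Z)$. This gives monotonicity. Additional noise can be conditioned on and absorbed into the maps $\psi_t$. For scaling, note that $x\mapsto\psi(\tau x)/\tau$ is a contraction exactly when $\psi$ is. Finally, the density of $\mathrm{Lap}_d(\lambda)$ is $(1/\lambda)$-stable. ∎

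## 4. Proof of Main Lemma

We divide the iteration into three blocks and work backwards from the output. For the last block we use a stability bound that is already known. The jumps in the middle block show that the likelihood is within a bounded factor of a stable function, whose parameter depends only on the scale of the jumps. The Gaussian noise in the first block removes that factor.

### 4.1 Bounds from Rare Jumps

**Lemma 10.** Suppose $Z$ has an independent $\Gamma\text{-}\Gamma_d(\alpha,\theta)$ summand. Let $0<b\le\theta$, let $w$ be bounded and $M$-stable, and put $u(x)=\mathrm E_x\,w(X_m)$ for some $m\ge1$. Then there is a $(2/b)$-stable function $U$ with
$$U\le u\le e^AU,\qquad A=\ln\Big(1+\frac1{m\alpha}\Big)+d\ln(1+Mb).$$

*Proof.* Call a jump of this summand *marked* if its scale is in $[b/2,b]$. The number $N$ of marked jumps in the $m$ steps is Poisson with mean $\nu=2m\alpha\ln2\ge m\alpha$. The marked jumps are independent of all other noise. Define
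$$U(x)=\mathrm E_x\big[w(X_m)\mathbf 1\{N\ge1\}\big]\le u(x).$$

We first show that $U$ is stable. On $\{N\ge1\}$, take the marked jump $b_iY_i$ of largest scale, say in step $t$, and condition on all randomness except $Y_i$. Then $X_t=\chi(x)+b_iY_i$ for a contraction $\chi$. Also $w(X_m)=g(X_t)$ for a nonnegative function $g$ that does not depend on $x$. The conditional expectation is
$$\int g(z)\,f_{\mathrm{Lap}_d(b_i)}(z-\chi(x))\,dz,$$
which is $(1/b_i)$-stable. Since $1/b_i\le2/b$, averaging shows that $U$ is $(2/b)$-stable.

For the upper bound on $u$, let $X_m^\circ$ be the result of the same iteration with all marked jumps deleted. Then
$$u(x)-U(x)=e^{-\nu}\,\mathrm E_x\,w(X_m^\circ).$$
On $\{N=1\}$, contractivity gives $|X_m-X_m^\circ|\le b|Y_i|$, and so $w(X_m)\ge e^{-Mb|Y_i|}w(X_m^\circ)$. By independence and (2),
$$U(x)\ge\nu e^{-\nu}(1+Mb)^{-d}\,\mathrm E_x\,w(X_m^\circ).$$
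Therefore $u\le\big(1+(1+Mb)^d/\nu\big)U\le e^AU$. ∎

### 4.2 Bounds from Gaussian Smoothing

**Lemma 11.** Suppose $Z$ has an independent $N(0,I_d)$ summand. Let $A,L>0$, and let $w$ be bounded and measurable with $U\le w\le e^AU$ for an $L$-stable function $U$. Then for $n\ge1$, the function $u(x)=\mathrm E_x\,w(X_n)$ is $K$-stable, where $K=L+\sqrt{2A/n}$.

*Proof.* By conditioning on the other summands and absorbing them into the maps, we may assume $Z_t=G_t\sim N(0,I_d)$. If $U$ vanishes somewhere, then $U$ and $w$ vanish everywhere. So assume that $\ln U$ is finite and $L$-Lipschitz.

Fix $y$, and for $q\ge1$ define $\varphi(q)=\frac1q\ln\mathrm E_y\,w(X_n)^q$. Note that $\varphi(1)=\ln u(y)$. Changing the noise from $(G_t)$ to $(G'_t)$ moves $X_n$ by at most $\sum_t|G_t-G'_t|$. Hence $\ln U(X_n)$ is an $L\sqrt n$-Lipschitz function of $(G_1,\dots,G_n)$. Applying Fact B.2 to this function and using $U\le w\le e^AU$ gives
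$$\varphi(q_0)-\varphi(1)\le A+(q_0-1)L^2n/2\qquad(q_0>1).$$

Take $q_0=1+\sqrt{2A/n}/L$. By Hölder's inequality, $\varphi$ is convex as a function of $1/q$. So for $1<q\le q_0$,
$$\varphi(q)-\varphi(1)\le\frac{1-1/q}{1-1/q_0}\Big(A+\frac{(q_0-1)L^2n}2\Big)\le(q-1)\Big(\frac{q_0A}{q_0-1}+\frac{q_0L^2n}2\Big)=(q-1)\frac{nK^2}2.$$

Let $r=|x-y|>0$ and $p=q/(q-1)$, and let $P_x,P_y$ be the laws of $X_n$. By Fact B.1, the norm of $dP_x/dP_y$ in $L^p(P_y)$ is at most $\exp((p-1)r^2/(2n))$. Since $p-1=1/(q-1)$, Hölder's inequality gives
$$\ln u(x)\le\varphi(q)+\frac{r^2}{2n(q-1)}\le\ln u(y)+(q-1)\frac{nK^2}2+\frac{r^2}{2n(q-1)}.$$

If $r\le nK(q_0-1)$, we may choose $q-1=r/(nK)$, which yields $\ln u(x)\le\ln u(y)+Kr$. The threshold does not depend on $x$ or $y$, so larger distances follow by subdividing the segment between them. ∎

### 4.3 Putting Things Together

Suppose $Z$ has independent summands $N(0,I_d)$, $\mathrm{Lap}_d(\lambda)$ and $\Gamma\text{-}\Gamma_d(\alpha,\theta)$. Consider an iteration of $n+m+k$ steps. The probability that the last $k$ steps end in $E$ is an $M_k$-stable function of their starting point. Apply Lemma 10 to the $m$ steps before them, and Lemma 11 to the first $n$ steps. For every $0<b\le\theta$ we get

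$$M_{n+m+k}\le\frac2b+\sqrt{\frac2n\Big(\ln\Big(1+\frac1{m\alpha}\Big)+d\ln(1+bM_k)\Big)}. \tag{3}$$

Write $N_j=3^{j/2}M_{3^j}$, so that $N_0\le1/\lambda$ by Lemma 9. Suppose that $\theta\ge\sqrt{3^j/d}$, and put $p_j=3^j\alpha$. Use (3) with $n=m=k=3^j$ and $b=\sqrt{3^j/d}$. Since $d\ln(1+N_j/\sqrt d)\le\sqrt d\,N_j$,
$$N_{j+1}\le2\sqrt{3d}+\sqrt{6\ln(1+1/p_j)}+\sqrt{6\sqrt d\,N_j}\le\frac{N_j}2+6.5\sqrt d+\sqrt{6\ln(1+1/p_j)}.$$
The last step uses $\sqrt{6\sqrt d\,N_j}\le N_j/2+3\sqrt d$.

If this applies for every $j<i$, possibly with a different $\Gamma\text{-}\Gamma_d$ summand for each $j$, then

$$N_i\le\frac1\lambda+13\sqrt d+\sum_{j<i}2^{-(i-1-j)}\sqrt{6\ln(1+1/p_j)}. \tag{4}$$

By monotonicity, $M_k\le N_i\sqrt{3/k}$ whenever $3^i\le k<3^{i+1}$.

**Proof of Lemma 2.** By (2) and Lemma 7, the mean is zero and the covariance is $(1+2(d+1)/d)I_d\preceq5I_d$. Lemma 9 gives $M_1\le\sqrt d$.

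Let $3^i\le k<3^{i+1}$ with $k\le T$. For $j<i$ we have $\theta\ge\sqrt{3^j/d}$ and $p_j=3^j/T$. With $r=i-1-j$, this gives $1+1/p_j\le18\cdot3^r\,T/k$. The sum in (4) is therefore at most
$$\sum_{r\ge0}2^{-r}\sqrt{6\ln(18\cdot3^r)+6\ln(T/k)}=O\big(1+\sqrt{\ln(T/k)}\big).$$
The bound on $M_k$ follows. ∎

**Proof of Theorem 3, upper bound.** Apply Lemma 2 with horizon $k$ and rescale. For every $k\ge1$ and $M>0$ this gives infinitely divisible noise with

$$M_k\le M,\qquad k\,\mathrm E|Z|^2=O(d^2/M^2). \tag{5}$$

If $\varepsilon\le3(d+2)$, use (5) with $k=T$ and $M=\varepsilon/\Delta$. In this range $d^2/\varepsilon^2=O(V(d,\varepsilon))$.

Otherwise let $v=\exp(6-2\varepsilon/(d+2))<1$. We may assume $T\ge2$, since for $T=1$ we can add the two noise terms constructed for $T=2$. Put $k=\lfloor T/2\rfloor$ and $m=T-k$. Take the noise from (5) with $M=d/(\Delta\sqrt v)$, and add an independent $\Gamma\text{-}\Gamma_d(v/m,\Delta/d)$ variable. Since $T\le3k$ and $T\le2m$, Lemma 7 gives $T\,\mathrm E|Z|^2=O(\Delta^2v)$.

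We still have $M_k\le M$ by Lemma 9. Apply Lemma 10 to the first $m$ steps with $b=\Delta/d$. For $|x-y|\le\Delta$ it gives $u(x)\le e^{A}U(x)\le e^{A+2d}u(y)$. Thus
$$\varepsilon_T(\Delta)\le2d+\ln\Big(1+\frac1v\Big)+d\ln\Big(1+\frac1{\sqrt v}\Big)\le2d+(d+1)\ln2+\frac{d+2}2\ln\frac1v\le\varepsilon,$$
because $\frac{d+2}2\ln\frac1v=\varepsilon-3(d+2)$. ∎

**Proof of Theorem 4(a) and (b).** For $0<\zeta\le1$, let $p_j=\zeta/((j+2)\ln^2(j+2))$. Define $Z=G+Y+\sum_{j\ge0}J_j$ with independent summands
$$G\sim N(0,I_d),\qquad Y\sim\mathrm{Lap}_d\big(\sqrt{\zeta/d}\big),\qquad J_j\sim\Gamma\text{-}\Gamma_d\big(3^{-j}p_j,\sqrt{3^j/d}\big).$$
Since $\sum_jp_j=O(\zeta)$, the series converges in $L^2$. The limit is infinitely divisible and has covariance $(1+O(\zeta))I_d$.

Inequality (4) applies for all $i$, using $J_j$ at level $j$. For $\zeta=1$ it gives $N_i=O(\sqrt{d+\ln(i+2)})$. Rescaling proves (a).

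For (b), fix $d$ and $\zeta$ and let $k\to\infty$. Choose $m=3^j=\Theta(k/\sqrt{\ln\ln k})$ and $b=\sqrt{m/d}$. By (4), $bM_m=N_j/\sqrt d=O(\sqrt{\ln\ln k})$. Moreover,
$$\ln(1+1/p_j)=(1+o(1))\ln\ln k,\qquad 2/b=o\big(\sqrt{\ln\ln k/k}\big).$$
Inequality (3), with blocks of lengths $k-2m$, $m$ and $m$, now gives $M_k\le(1+o(1))\sqrt{2\ln\ln k/k}$. Choosing $\zeta$ small and rescaling proves (b). ∎

The lower bounds and Theorem 5 are proved in Appendix C.

## 5. Conclusion

Pure differential privacy is amplified by iteration when the noise has both a smooth core and rare, wide jumps. For a known number of steps, arbitrary contractions cost only a constant factor in variance, in every dimension and privacy regime. For an unknown number of steps, the privacy loss obeys a law of the iterated logarithm.

We do not know whether *independent* noise can match the factor $1+O(1/d)$ of Theorem 5. Our proofs also rely on the Euclidean norm, and we leave contractions in other norms open.

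## Appendix A. Applications

Let $\mathcal K\subset\mathbb R^d$ be closed and convex with diameter $D>0$, and let $\Pi$ be the projection onto $\mathcal K$. Each of $n$ records defines a convex, $L$-Lipschitz, $\beta$-smooth loss $f_i$ on $\mathbb R^d$. Let $F=\frac1n\sum_if_i$. Neighboring datasets differ by replacing one record. Both algorithms below start at a fixed $w_0\in\mathcal K$.

### Stochastic Gradient Descent

Consider $w_t=\Pi(w_{t-1}-\eta\nabla f_{i_t}(w_{t-1})+Z_t)$, with independent uniform indices $i_t$. The output is $w_\tau$ for uniform $\tau\in\{0,\dots,T-1\}$.

**Corollary 12.** Let $T\ge\max\{\varepsilon^2n^2,(\beta D/2L)^2\}$. With a suitable step size and scaled Gauss–Arete noise, the output is $\varepsilon$-differentially private and
$$\mathrm E\,F(w_\tau)-\min_{\mathcal K}F=O\big(DLd/(\varepsilon n)\big).$$

This is the optimal rate under pure privacy (Bassily, Smith and Thakurta, 2014). The rate was known through other algorithms; purified noisy SGD attains it up to logarithmic factors (Lin et al., 2025).

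*Proof.* For $\eta\le2/\beta$, the points before projection follow (1) with the contractions $x\mapsto\Pi x-\eta\nabla f_{i_t}(\Pi x)$ (Fact B.4). Any two such maps differ pointwise by at most $s=2\eta L$.

Use the noise of Lemma 2, multiplied by $\sigma$. Then $M_1\le\sqrt d/\sigma$ and $\sum_{j\le T}M_j\le C_1\sqrt{dT}/\sigma$ for an absolute constant $C_1\ge1$. Set $\sigma=2C_1s\sqrt{dT}/(\varepsilon n)$. Since $T\ge\varepsilon^2n^2$, we have $sM_j\le sM_1\le1$.

Fix $\tau$, and switch from one dataset to its neighbor one step at a time. Consider the $j$-th step from the end, and condition on the state before it. The probabilities of an output event under different choices of the record used in this step, including the replacement record, are within a factor $e^{sM_j}$ of each other. Replacing one of the $n$ records therefore changes their average by a factor of at most
$$1+(e^{sM_j}-1)/n\le e^{2sM_j/n}.$$
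The total privacy loss is at most $(2s/n)\sum_jM_j\le\varepsilon$.

The noisy gradients $\nabla f_{i_t}-Z_t/\eta$ are unbiased, with second moment at most $H^2=L^2(1+80C_1^2d^2T/(\varepsilon n)^2)$. Take $\eta=D/(H\sqrt T)$, which is at most $2/\beta$. By Fact B.4 the excess risk is at most $DH/\sqrt T=O(DLd/(\varepsilon n))$. ∎

### Gradient Descent on a Bounded Domain

The following is a pure counterpart of the full-batch result of Altschuler and Talwar (2022).

**Corollary 13.** Let $w_t=\Pi(w_{t-1}-\eta\nabla F(w_{t-1})+Z_t)$, with $\eta\le2/\beta$ and the noise of Theorem 4(a). Put $s=2\eta L/n$ and $K=\min\{T,\lceil D/s\rceil\}$. For every $T$, the iterate $w_T$ is $\varepsilon$-differentially private with
$$\varepsilon=O\Big(\frac s\sigma\sqrt{K(d+\ln\ln(K+2))}\Big).$$

*Proof.* The contractions for neighboring datasets differ pointwise by at most $s$. So switching the dataset in the last $K$ steps costs at most $s\sum_{j\le K}M_j$.

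If $K<T$, switching it in all earlier steps changes only the law of $\psi_{T-K+1}(X_{T-K})$. This point lies in a fixed set of diameter at most $D$. The additional cost is therefore at most $DM_K\le sKM_K\le s\sum_{j\le K}M_j$. Summing the bound of Theorem 4(a) finishes the proof. ∎

## Appendix B. Basic Definitions and Facts

We write $\Gamma(\alpha,\theta)$ for the Gamma distribution with shape $\alpha$ and scale $\theta$. A mechanism is *$\varepsilon$-differentially private* if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighboring inputs. A distribution is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. variables. The Rényi divergence of order $p>1$ is $D_p(P\|Q)=\frac1{p-1}\ln\mathrm E_Q(dP/dQ)^p$.

**Fact B.1** (Feldman et al., 2018). In (1) with $N(0,I_d)$ noise, the laws of $X_n$ started at $x$ and $y$ satisfy $D_p(P_x\|P_y)\le p|x-y|^2/(2n)$ for all $p>1$.

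**Fact B.2** (Herbst's argument; Ledoux, 2001, Section 5.1). If $h$ is $\ell$-Lipschitz and $G$ is a standard Gaussian vector, then $q\mapsto\frac1q\ln\mathrm E\,e^{qh(G)}$ has derivative at most $\ell^2/2$ on $(0,\infty)$.

**Fact B.3.** Let $S_k$ be the partial sums of i.i.d. real variables with mean 0 and variance 1, and let $a_k=\sqrt{2k\ln\ln k}$. Then $\limsup_k|S_k|/a_k=1$ almost surely (Hartman and Wintner, 1941). Also, $\Pr[S_k\ge ta_k]\ge(\ln k)^{-t^2-o(1)}$ for every fixed $t>0$ (de Acosta, 1983).

**Fact B.4** (Standard convex optimization). If $f$ is convex and $\beta$-smooth on $\mathbb R^d$ and $0\le\eta\le2/\beta$, then $x\mapsto x-\eta\nabla f(x)$ is a contraction. Projected SGD with unbiased gradients of second moment at most $H^2$ satisfies
$$\frac1T\sum_{t<T}\mathrm E\,F(w_t)-\min_{\mathcal K}F\le \frac{D^2}{2\eta T}+\frac{\eta H^2}2.$$

## Appendix C. Omitted Proofs

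### C.1 Proof of the Lower Bound in Theorem 3

Let $r=2\sqrt{\mathrm E|S|^2}$, so that $\Pr[|S|\le r]\ge3/4$. Applying the privacy guarantee $m$ times gives
$$\Pr[|S-v|\le r]\ge\tfrac34e^{-m\varepsilon}\qquad\text{for }|v|\le m\Delta.$$

Suppose $\varepsilon\le d$. Integrating over this ball gives $r^d\ge\frac34e^{-m\varepsilon}(m\Delta)^d$. With $m=\lceil d/\varepsilon\rceil$ we obtain $r\ge\frac34e^{-2}d\Delta/\varepsilon$.

Suppose $\varepsilon>d$. We may assume $r\le\Delta/4$, since otherwise the claim is immediate. Take $m=1$ and integrate over the shell $\Delta/2\le|v|\le\Delta$, which has at least half the volume of the ball of radius $\Delta$. For such $v$, the event $|S-v|\le r$ implies $|S|\ge\Delta/4$. Hence
$$\tfrac38e^{-\varepsilon}\le(r/\Delta)^d\Pr[|S|\ge\Delta/4]\le4(r/\Delta)^{d+2},$$
and so $r\ge(3/32)^{1/3}\Delta e^{-\varepsilon/(d+2)}$. ∎

### C.2 Proof of Theorem 4(c)

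Take all contractions to be the identity. The first claim follows from Section C.1, since $\mathrm E|Z_1+\dots+Z_k|^2\le kd\sigma^2$.

For the second claim, keep only the first coordinate, and let $S_k$ be the partial sums of its noise. If its variance is zero, then $\varepsilon_k=\infty$. Otherwise we may decrease $\sigma$ to its standard deviation and rescale to $\sigma=1$.

Suppose the claim fails. Then for some $t\in(0,1)$ and all large $k$, we have $\varepsilon_k(\Delta)\le t\Delta a_k/k$. Choose $\delta>0$ with $2t(1+\delta)-t^2<1$. A shift by $(1+\delta-t)a_k$ has privacy loss at most
$$\Big\lceil\frac{(1+\delta-t)a_k}{\Delta}\Big\rceil\varepsilon_k(\Delta)\le2t(1+\delta-t)\ln\ln k+o(1).$$
Together with Fact B.3 this gives, for large $k$,
$$\Pr[S_k\ge(1+\delta)a_k]\ge(\ln k)^{-t^2-2t(1+\delta-t)-o(1)}\ge1/\ln k.$$

Cut the noise sequence into consecutive blocks of lengths $B,B^2,B^3,\dots$ for an integer $B\ge2$. By the second Borel–Cantelli lemma, almost surely the sum over block $j$ is at least $(1+\delta)a_{B^j}$ for infinitely many $j$.

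Each block sum is a difference of two partial sums. By the law of the iterated logarithm, it is almost surely at most
$$\Big(\sqrt{\tfrac B{B-1}}+\sqrt{\tfrac1{B-1}}+o(1)\Big)a_{B^j}.$$
For large $B$ this is a contradiction. ∎

### C.3 Proof of Theorem 5

Put $R_0(s)=0$ and
$$R_k(s)=\Big(\frac1s+\frac{T-k}{ks_0}\Big)^{-1}\qquad(1\le k\le T).$$
Given $S=s$, the $k$-th step from the end uses variance $R_k(s)-R_{k-1}(s)>0$. These variances sum to $s$, and all equal $s_0/T$ when $s=s_0$.

Fix $s<s'$ and write $R_k=R_k(s)$ and $R'_k=R_k(s')$. Then $1/R_k-1/R'_k=\kappa$ for all $k\ge1$, where $\kappa=1/s-1/s'$. Put $\rho_0=1$, and for $k\ge1$ put
$$h_k=R'_k-R_k,\qquad\rho_k=R'_k/R_k=1+\kappa R'_k\in[1,s'/s].$$
Let $u_k(x)$ and $u'_k(x)$ be the probabilities that the last $k$ steps, started at $x$, end in $E$, given $S=s$ and $S=s'$ respectively.

**Claim.** For all $x,y$ and $1\le k\le T$,
$$u_k(x)\le\rho_k^{d/2}\exp\Big(\frac{|x-y|^2}{2h_k}\Big)u'_k(y). \tag{6}$$

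*Proof of Claim.* We use induction on $k$. A contraction does not increase $|x-y|$, so we may assume that the first of the $k$ maps is the identity.

For $k=1$, compare the two Gaussian densities at a point $z$. The claim follows from the Cauchy–Schwarz inequality $|z-y|^2/R'_1\le|z-x|^2/R_1+|x-y|^2/h_1$.

For $k\ge2$, let $p=1/R'_k$ and $q=1/R_{k-1}-1/R_k>0$. The variances of the first of the $k$ steps are
$$a=\frac q{(p+\kappa)(p+q+\kappa)},\qquad a'=\frac q{p(p+q)}.$$
We also have
$$h_{k-1}=\frac\kappa{(p+q)(p+q+\kappa)},\quad h_k=\frac\kappa{p(p+\kappa)},\quad\rho_{k-1}=\frac{p+q+\kappa}{p+q},\quad\rho_k=\frac{p+\kappa}p.$$
In particular $a'/a=\rho_{k-1}\rho_k$.

Let $\delta=x-y$ and $z'=\rho_{k-1}z+\frac q{p+q}\delta$. Comparing the coefficients of $|z|^2$, $\langle z,\delta\rangle$ and $|\delta|^2$ verifies the identity
$$\frac{|\delta+z-z'|^2}{h_{k-1}}+\frac{|z'|^2}{a'}=\frac{|\delta|^2}{h_k}+\frac{|z|^2}a.$$
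Apply the induction hypothesis to the points $x+z$ and $y+z'$, and then this identity:
$$u_k(x)=\int\frac{e^{-|z|^2/2a}}{(2\pi a)^{d/2}}u_{k-1}(x+z)\,dz\le\rho_{k-1}^{d/2}e^{|\delta|^2/2h_k}\int\frac{e^{-|z'|^2/2a'}}{(2\pi a)^{d/2}}u'_{k-1}(y+z')\,dz.$$
Since $dz=\rho_{k-1}^{-d}dz'$, the last integral equals $(a'/a)^{d/2}\rho_{k-1}^{-d}u'_k(y)$. This proves (6). ∎

The relation $a'/a=\rho_{k-1}\rho_k\in[1,(s'/s)^2]$ also holds for $k=1$. Applied to the pair $\{S,s_0\}$, it gives the stated range for the variances.

It remains to average over $S$, whose density $f$ is proportional to $s^{d/2}e^{-M^2s/2}$. For $r=|x-y|>0$, apply (6) with $k=T$ and $s'=s+r/M$. Here $\rho_T=s'/s$ and $h_T=r/M$, and $f(s)(s'/s)^{d/2}=e^{Mr/2}f(s')$. Therefore
$$f(s)\Pr\nolimits_x[X_T\in E\mid S=s]\le e^{Mr}f(s')\Pr\nolimits_y[X_T\in E\mid S=s'].$$
Integrating over $s>0$ gives $\Pr_x[X_T\in E]\le e^{Mr}\Pr_y[X_T\in E]$. ∎
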